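\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\area}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Kin}{K_{\mathrm{in}}}
\newcommand{\Kout}{K_{\mathrm{out}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Area Threshold for\\ Compressive Operator Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heckel and B\"olcskei showed that one probing signal can stably identify all operators whose spreading function occupies an unknown set of grid cells of total area at most $\Delta$ precisely when $\Delta\le 1/2$. Their proof rests on two substantial theorems, one on the non-identifiability of overspread operators and one on finite Gabor systems in general linear position. We give a short proof that assumes neither. Necessity, for arbitrary distributional probing signals, follows from one trace inequality. Sufficiency, on every grid and with an explicit probing signal, follows from the formulas of Parseval and Jensen. The same signal identifies almost all operators when $\Delta<1$.
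\end{abstract}

\section{Introduction}

A linear time-varying system with spreading function $s$ maps a signal $x$ to
\begin{equation}
(H_sx)(t)=\iint s(\tau,\nu)\,x(t-\tau)\,e^{j2\pi\nu t}\,d\nu\,d\tau .
\label{eq:ltv}
\end{equation}
In channel sounding and radar, one chooses $x$, observes $H_sx$, and wants to find $s$. If the support of $s$ is known, the critical support area for this task is $1$. This was discovered by Kailath \cite{kailath} and Bello \cite{bello} and made rigorous by Kozek and Pfander \cite{kp} and Pfander and Walnut \cite{pw06}. Heckel and B\"olcskei \cite{hb11,hb13} proved that the critical area drops to $1/2$ if the support is unknown. A similar result was obtained independently in \cite{pw16}.

The factor of two is easy to explain: the difference of two operators can occupy twice the area. The difficulty lies in two other facts. No probing signal can handle a region of area greater than $1$, and a single probing signal can handle all unions of grid cells of area $1$. For these, \cite{hb11} appeals to \cite{pw06} and \cite{lpw}, respectively.

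\paragraph*{Contributions}
We prove both facts directly. For the first, we pass the output through a second operator of very small spread. On the output side, this operator has squared Hilbert--Schmidt norm $1$. Its action on spreading functions has squared Hilbert--Schmidt norm equal to the support area. Stable identification makes the two actions similar up to a boundary term, and a trace compares them. To our knowledge, this argument is new. For the second fact, we use a Dirac train with shifted Gaussian weights. A linear dependence would then, by Jensen's formula, force $L^2/2+1/4$ to be an integer, where $L$ is the grid size.

\paragraph*{Relation to previous work}
The necessity proofs in \cite{kp,pw06}, surveyed in \cite{wpk}, discretize the problem. They construct a family of prototype operators, expand the outputs in a Gabor frame, estimate the decay of the resulting bi-infinite matrix, and prove that such a matrix cannot be bounded below. None of these steps is needed here. The use of traces and Hilbert--Schmidt norms with a small boundary term goes back to Landau's density theorems \cite{landau}; see also the trace comparison of Ramanathan and Steger \cite{rs}.

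For sufficiency, periodically weighted Dirac trains and the reduction to an $L\times L^2$ Gabor matrix come from \cite{pw06} and are used in \cite{hb11}. Any $L$ columns of this matrix must be linearly independent. Lawrence, Pfander, and Walnut \cite{lpw} showed that this can be achieved for prime $L$, using Chebotarev's theorem. Malikiosis \cite{mal} covered all $L$ through a combinatorial analysis of the determinants, on which the recent constructions in \cite{li} also rely. Closest to our argument is the work of Abreu, Balazs, Holighaus, Luef, and Speckbacher \cite{abreu}; see also \cite{testorf}. From a sampling theorem on the torus, they deduce that the periodized Gaussian has the required property for odd $L$, and they describe the exceptions for even $L$. We take from them the idea of using Gaussian weights and the zeros of theta functions. What we add on this side is a direct derivation, without the sampling theory, and a shift of the Gaussian that removes the exceptions. Even $L$ matters here because only then can the area equal $1/2$.

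\paragraph*{Notation}
Vectors and matrices are set in boldface, and $j^2=-1$. We write $\area(E)$ for the area of $E\subseteq\R^2$ and $|\Gamma|$ for the size of a finite set. Both $L^2$ norms and Euclidean norms are written $\|\cdot\|$, and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. Functions in $L^2(E)$ are extended by zero outside $E$. The smooth functions with compact support in an open set $\Omega$ form the space $C_c^\infty(\Omega)$.

\section{Problem Formulation}

For $\lambda=(\tau,\nu)$, let $(S_\lambda x)(t)=e^{j2\pi\nu t}x(t-\tau)$, so that
\begin{equation}
S_\lambda S_{\lambda'}=e^{-j2\pi\tau\nu'}S_{\lambda+\lambda'}.
\label{eq:comm}
\end{equation}
The probing signal $x$ may be any tempered distribution. For $s\in L^2(\R^2)$ of bounded support, we read \eqref{eq:ltv} as the weak integral $H_sx=\int s(\lambda)S_\lambda x\,d\lambda$. On $L^2(\R)$, the operator $H_s$ has the integral kernel $(t,u)\mapsto\int s(t-u,\nu)e^{j2\pi\nu t}d\nu$, and Plancherel's theorem gives
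\begin{equation}
\|H_s\|_{\HS}=\|s\|.
\label{eq:hs}
\end{equation}
This is the norm on operators used in \cite{hb11}.

\subsubsection*{Restrictions on the spreading function}
We adopt the model of \cite{hb11}. Fix $T>0$ and an integer $L\ge2$, and put $U=[0,T)\times[0,\frac1{TL})$ and $\Sigma=\{0,\dots,L-1\}^2$. Each $\Gamma\subseteq\Sigma$ selects a union of cells
\[
M_\Gamma=\bigcup_{(k,m)\in\Gamma}\Big(U+\big(kT,\tfrac m{TL}\big)\Big),
\qquad \area(M_\Gamma)=\frac{|\Gamma|}{L}.
\]
The operator classes for known and for unknown support are
\[
\mathcal H_\Gamma=\{H_s: s\in L^2(M_\Gamma)\},\qquad
\X(\Delta)=\bigcup_{|\Gamma|\le\Delta L}\mathcal H_\Gamma .
\]
For $(t,f)\in U$, let $\mathbf s(t,f)\in\C^{L^2}$ have the entries
\[
s_{k,m}(t,f)=s\big(t+kT,f+\tfrac m{TL}\big)\,e^{j2\pi(f+\frac m{TL})t},
\]
$(k,m)\in\Sigma$. Then $\|s\|^2=\int_U\|\mathbf s\|^2$ for all $s\in L^2(M_\Sigma)$.

\subsection{Identifiability}

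\begin{definition}[\cite{hb11}]
A set $\mathcal Q$ of operators is \emph{stably identified} by $x$ if, for some $0<\alpha\le\beta<\infty$ and all $H,H'\in\mathcal Q$,
\begin{equation}
\alpha\|H-H'\|_{\HS}\le\|Hx-H'x\|\le\beta\|H-H'\|_{\HS}.
\label{eq:stable}
\end{equation}
It is \emph{stably identifiable} if such an $x$ exists.
\end{definition}

\section{Main Results}

Our probing signal is
\begin{equation}
x(t)=\sum_{p\in\Z}c_p\,\delta(t-pT),\quad
c_p=\!\!\sum_{n\in p+L\Z}\!\!e^{-(n-\theta)^2/2},
\label{eq:probe}
\end{equation}
with $\theta=1/(4L)$. The weights $c_p$ have period $L$. The following is the main theorem of \cite{hb11} (Theorem 2 there), with the probing signal made explicit.

\begin{theorem}
\label{th:main}
Let $\Delta$ be a positive integer multiple of $1/L$. If $\Delta\le1/2$, the signal \eqref{eq:probe} stably identifies $\X(\Delta)$. If $\Delta>1/2$, no tempered distribution does.
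\end{theorem}

The assumption on $\Delta$ says that it is measured in whole cells. It is implicit in \cite{hb11}, where regions of area exactly $\Delta$ are selected, and it loses nothing because $\X(\Delta)=\X(\lfloor\Delta L\rfloor/L)$. In particular, for real $\Delta\le1/2$ the class is stably identifiable on every grid, and for real $\Delta>1/2$ it is not stably identifiable on any grid with $L\ge1/(\Delta-1/2)$.

We also obtain the companion result \cite[Thm.~3]{hb11}. As in that paper, ``almost all'' refers to the operators satisfying the linear independence condition below.

\begin{theorem}
\label{th:aa}
Let $\Delta<1$, $|\Gamma|\le\Delta L$, and $H=H_s\in\mathcal H_\Gamma$. Suppose that the functions $s_{k,m}$, $(k,m)\in\Gamma$, are linearly independent in $L^2(U)$. Then the signal \eqref{eq:probe} satisfies \eqref{eq:stable} for all $H'\in\X(\Delta)$, with $\alpha>0$ depending on $H$.
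\end{theorem}

\section{Necessity in Theorem \ref{th:main}}

The statement of the next lemma is essentially that of \cite{kp,pw06}. Our proof uses two standard properties of a Hilbert--Schmidt operator $C$: the trace $\tr C^2$ is invariant under similarity, and $|\tr C^2|\le\|C\|_{\HS}^2$ by the Cauchy--Schwarz inequality.

\begin{lemma}
\label{le:area}
Let $\Omega\subseteq\R^2$ be open, $x$ a tempered distribution, and $0<\alpha\le\beta<\infty$. If
\begin{equation}
\alpha\|s\|\le\|H_sx\|\le\beta\|s\|\quad\text{for all }s\in C_c^\infty(\Omega),
\label{eq:twosided}
\end{equation}
then $\area(\Omega)\le1$.
\end{lemma}

\begin{IEEEproof}
The map $s\mapsto H_sx$ extends to $\Phi:L^2(\Omega)\to L^2(\R)$ with the same bounds. It suffices to show that $\area(E)\le1$ for every compact $E\subset\Omega$. Let $E_\epsilon$ be the closed $\epsilon$-neighborhood of $E$, with $\epsilon$ so small that $E_{2\epsilon}\subset\Omega$. Put $\eta=\area(E_\epsilon\setminus E)^{1/2}$. Since $E$ is compact, $\eta\to0$ as $\epsilon\to0$.

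Choose a smooth, real, even function $\varphi$ supported in $|\lambda|\le\epsilon$ with $\|\varphi\|=1$. Let $G$ be the operator with spreading function $\varphi(\tau,\nu)e^{-j\pi\tau\nu}$. By \eqref{eq:hs}, $\|G\|_{\HS}=1$. By \eqref{eq:comm} and Fubini's theorem, $GH_sx=H_{Ks}x$, where $K$ is the twisted convolution
\[
(Ks)(\lambda)=\int\varphi(\lambda-\lambda')\,e^{-j\pi(\tau-\tau')(\nu+\nu')}s(\lambda')\,d\lambda'.
\]
The kernel of $K$ is smooth and Hermitian and has modulus $|\varphi(\lambda-\lambda')|$. Hence $K$ is bounded and self-adjoint on $L^2(\R^2)$, and it enlarges supports by at most $\epsilon$. We thus have
\begin{equation}
G\Phi s=\Phi Ks
\label{eq:intertwine}
\end{equation}
for smooth $s$ supported in $E_\epsilon$ and, by approximation, for all $s\in L^2(E)$.

For $s\in L^2(E)$, split $Ks=\Kin s+\Kout s$ into its parts on $E$ and on $E_\epsilon\setminus E$. Then $\Kin$ is self-adjoint on $L^2(E)$. Integrating the squared modulus of the kernel gives
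\begin{equation}
\|\Kin\|_{\HS}^2+\|\Kout\|_{\HS}^2=\area(E),\quad \|\Kout\|_{\HS}\le\eta .
\label{eq:norms}
\end{equation}

The space $W=\Phi(L^2(E))$ is closed, and the inverse $\Psi:W\to L^2(E)$ of $\Phi$ has norm at most $1/\alpha$. The operator $C=\Phi\Kin\Psi$ on $W$ is similar to $\Kin$. By \eqref{eq:intertwine},
\[
C=G|_W-\Phi\Kout\Psi,
\]
so $\|C\|_{\HS}\le1+\eta\beta/\alpha$. Together with \eqref{eq:norms}, this yields
\begin{align*}
\area(E)-\eta^2&\le\|\Kin\|_{\HS}^2=\tr\Kin^2=\tr C^2\\
&\le\|C\|_{\HS}^2\le(1+\eta\beta/\alpha)^2 .
\end{align*}
Now let $\epsilon\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of necessity in Theorem \ref{th:main}]
If $\Delta>1/2$, then $2\Delta L\ge L+1$. Choose $L+1$ of the $L^2$ cells and let $\Omega$ be the union of their interiors. These cells can be divided into two groups of at most $\Delta L$ cells each. Hence every $H_s$ with $s\in C_c^\infty(\Omega)$ is a difference of two members of $\X(\Delta)$. Stable identifiability would therefore imply \eqref{eq:twosided}. This contradicts Lemma~\ref{le:area}, because $\area(\Omega)=1+1/L$.
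\end{IEEEproof}

Condition \eqref{eq:stable} was used only for smooth spreading functions. The theorem therefore also holds if they are required to lie in Feichtinger's algebra, as in \cite{hb13}.

\section{Sufficiency in Theorem \ref{th:main}}
\label{sec:suff}

Let $x$ be given by \eqref{eq:probe}, put $\omega=e^{j2\pi/L}$, and define the $L\times L^2$ matrix
\[
[\mathbf A]_{p,(k,m)}=c_{p-k}\,\omega^{pm},\quad 0\le p<L,\ (k,m)\in\Sigma .
\]
Let $s\in L^2(M_\Sigma)$ and $y=H_sx$. For $n\in p+L\Z$ and almost every $t\in[0,T)$, we have
\begin{align*}
y(t+nT)&=\sum_{k=0}^{L-1}c_{n-k}\int s(t+kT,\nu)\,e^{j2\pi\nu(t+nT)}d\nu\\
&=\int_0^{1/(TL)}[\mathbf A\mathbf s(t,f)]_p\,e^{j2\pi fnT}df,
\end{align*}
where the second line comes from writing $\nu=f+m/(TL)$. For each $p$, the functions $\sqrt{TL}\,e^{j2\pi fnT}$, $n\in p+L\Z$, form an orthonormal basis of $L^2[0,\frac1{TL})$. Applying Parseval's formula, summing over $p$, and integrating over $t$ gives
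\begin{equation}
\|H_sx\|^2=\frac1{TL}\int_U\|\mathbf A\mathbf s(t,f)\|^2\,d(t,f).
\label{eq:parseval}
\end{equation}

To study the columns of $\mathbf A$, we use Jensen's formula in the following form, whose derivation is recalled in the appendix. If $F\not\equiv0$ is holomorphic on $\C\setminus\{0\}$, then
\[
J(u)=\int_0^1\log\big|F(e^{u+j2\pi v})\big|\,dv
\]
is continuous and piecewise linear with \emph{integer slopes}. At each $u$, the slope increases by the number of zeros of $F$ on the circle $|z|=e^u$, counted with multiplicity.

\begin{lemma}
\label{le:spark}
Any $L$ columns of $\mathbf A$ are linearly independent.
\end{lemma}

\begin{IEEEproof}
Suppose that a nonzero row vector $(b_0,\dots,b_{L-1})$ annihilates the columns indexed by $\Gamma$, where $|\Gamma|=L$. Extend $b_n$ to $n\in\Z$ with period $L$ and set
\[
F(z)=\sum_{n\in\Z}b_n\,e^{-n^2/2}z^n .
\]
This Laurent series converges for all $z\ne0$ and is not identically zero. For $(k,m)\in\Gamma$,
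\begin{align*}
0=\sum_{p=0}^{L-1}b_p\,c_{p-k}\,\omega^{pm}
&=\sum_{n\in\Z}b_n\,e^{-(n-k-\theta)^2/2}\omega^{nm}\\
&=e^{-(k+\theta)^2/2}F(e^{k+\theta}\omega^m).
\end{align*}
Thus $F$ has the $L$ distinct zeros $e^{k+\theta}\omega^m$ in the annulus $e^\theta\le|z|<e^{\theta+L}$.

Shifting the summation index by $L$ shows that $F(e^Lz)=e^{L^2/2}z^LF(z)$, and hence
\begin{equation}
J(u+L)-J(u)=L^2/2+Lu .
\label{eq:J}
\end{equation}
So the slope of $J$ increases by exactly $L$ over any half-open interval of length $L$, and the annulus contains no further zeros. Consequently, $J$ is linear with integer slope on each of the unit intervals $[\theta+k,\theta+k+1]$, $0\le k<L$. It follows that $J(\theta+L)-J(\theta)$ is an integer. By \eqref{eq:J}, it equals $L^2/2+1/4$, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of sufficiency in Theorem \ref{th:main}]
By Lemma~\ref{le:spark}, the finitely many $L\times L$ submatrices of $\mathbf A$ have all their singular values in some interval $[\alpha\sqrt{TL},\beta\sqrt{TL}]$ with $\alpha>0$. By \eqref{eq:parseval},
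\begin{equation}
\alpha\|s\|\le\|H_sx\|\le\beta\|s\|\quad\text{if }s\in L^2(M_\Gamma),\ |\Gamma|\le L.
\label{eq:Lcells}
\end{equation}
For $\Delta\le1/2$, the difference of two members of $\X(\Delta)$ occupies at most $L$ cells, so \eqref{eq:Lcells} gives \eqref{eq:stable}.
\end{IEEEproof}

\section{Identification for Almost All Operators}

The following is a variant of the subspace argument in \cite{hb11}, which originates in spectrum-blind sampling \cite{fb}.

\begin{IEEEproof}[Proof of Theorem \ref{th:aa}]
The upper bound follows from \eqref{eq:parseval}. For the lower bound, it suffices to treat $H'\in\mathcal H_{\Gamma'}$ for each of the finitely many $\Gamma'$ with $|\Gamma'|<L$. If $\Gamma\subseteq\Gamma'$, then \eqref{eq:Lcells} applies to $H-H'$.

Otherwise, Lemma~\ref{le:spark} provides a unit row vector $\mathbf b$ that annihilates the columns of $\mathbf A$ indexed by $\Gamma'$, but not all of those indexed by $\Gamma$. Put $r=\|Hx-H'x\|$. By \eqref{eq:parseval} and the linear independence of the $s_{k,m}$,
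\[
r^2\ge\frac1{TL}\int_U|\mathbf b\mathbf A\mathbf s|^2=:d^2>0,
\]
and $d>0$ is the same for all $H'\in\mathcal H_{\Gamma'}$. With $\alpha$ as in \eqref{eq:Lcells}, we have $\alpha\|H'\|_{\HS}\le\|H'x\|\le\|Hx\|+r$. Therefore
\[
\|H-H'\|_{\HS}\le\Big(\frac{\|H\|_{\HS}+\|Hx\|/\alpha}{d}+\frac1\alpha\Big)\,r ,
\]
which is the required bound.
\end{IEEEproof}

The operators $H$ covered by Theorem~\ref{th:aa} are dense in $\X(\Delta)$. By Theorem~\ref{th:main}, the lower bound therefore cannot be uniform in $H$ once $\lfloor\Delta L\rfloor>L/2$.

\appendix

\begin{IEEEproof}[Derivation of Jensen's formula as used in Section \ref{sec:suff}]
In an annulus $0<r_1<|z|<r_2<\infty$, the function $F$ has finitely many zeros $z_i$, listed with multiplicity. After dividing them out, we are left with a zero-free function of some winding number $N\in\Z$. Hence $F(z)=z^Ne^{h(z)}\prod_i(z-z_i)$ with $h$ holomorphic in the annulus. On the circle $|z|=e^u$, the mean of $h$ is its constant Laurent coefficient, and the mean of $\log|z-z_i|$ is $\max(u,\log|z_i|)$. Thus, for $r_1<e^u<r_2$,
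\[
J(u)=\mathrm{const}+Nu+\sum_i\max(u,\log|z_i|),
\]
which has the stated properties.
\end{IEEEproof}

\end{document}
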